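# Beating Pattern Enumeration in Polynomial Space for the Workflow Satisfiability Problem with Local and Small-Scope Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The workflow satisfiability problem (WSP) asks for an assignment of $k$ steps to authorised users that meets given constraints. For user-independent (UI) constraints, the Pattern Backtracking algorithm of Karapetyan, Parkes, Gutin and Gagarin takes $O^*(2^{k\log k})$ time and polynomial space.

We reduce the time to $O^*(2^{(1-\varepsilon)k\log k})$, deterministically and still in polynomial space, for instances with arbitrary authorisations and UI constraints of two kinds. There may be any number of constraints that can be checked $h$ users at a time, and up to $k^a$ arbitrary constraints that each depend on at most $k^{1-\gamma}$ pairs of steps. Here $h$, $a$ and $\gamma>0$ are fixed, and $\varepsilon>0$ depends on them. The result covers all UI constraints of bounded scope, at-most-$r$ and at-least-$r$ constraints of any scope for fixed $r$, and polynomially many arbitrary UI constraints of scope size up to $k^{1/2-\gamma}$.

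We also show that extending the result to scope size $\sqrt{k}$ would give an exponential speed-up for satisfiability of CNF formulas of polynomial size.

## 1. Introduction

Once a problem is known to be fixed-parameter tractable (FPT), the next question is how its running time must depend on the parameter. We study this question for the *Workflow Satisfiability Problem* (WSP), which comes from access control. An organisation has $k$ steps to perform and $n$ users, each authorised for some of the steps. It must allocate the steps subject to rules such as separation of duty. Wang and Li (2010) proposed $k$ as the parameter.

Many such rules are *user-independent* (UI): they depend only on which steps go to the same user. That information is a partition of the steps, called a *pattern*. Cohen et al. (2014) used patterns to solve the WSP with UI constraints in time $O^*(2^{k\log k})$. The Pattern Backtracking (PBT) algorithm of Karapetyan et al. (2019) achieves this bound in polynomial space. In the worst case it visits all $\mathcal B_k=2^{(1-o(1))k\log k}$ patterns, where $\mathcal B_k$ is the Bell number.

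Gutin and Wahlström (2016) showed that the constant in the exponent cannot be reduced under the Strong Exponential Time Hypothesis. That hypothesis has since been refuted (OpenAI, 2026a; Claude, 2026). The new satisfiability algorithms do not directly give a smaller constant for the WSP, however (see Section 2.3). To our knowledge, no smaller constant has been published even for general UI constraints on four steps.

This paper makes three contributions.

1. We give a deterministic polynomial-space algorithm with running time $O^*(2^{(1-\varepsilon)k\log k})$, where $\varepsilon=\varepsilon(h,a,\gamma)>0$ (Theorem 4.6). It accepts arbitrary authorisations, any number of constraints that can be checked $h$ users at a time, and up to $k^a$ arbitrary UI constraints that each depend on at most $k^{1-\gamma}$ pairs of steps.

2. We prove a structural result that lets the algorithm handle arbitrary constraints on polynomially large scopes (Proposition 3.2). Every solution either belongs to a short list of patterns or has a small *core*. Once the core is known, these constraints behave like constraints of bounded arity.

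3. We show that the bound on the scopes meets a barrier (Theorem 5.3). Our algorithm handles scope size $k^{1/2-\gamma}$ for every $\gamma>0$. The same conclusion for scope size $\sqrt k$ would give a constant saving in the exponent for CNF satisfiability with polynomially many clauses.

Some restriction is necessary when constraints are accessed only through tests. A single constraint on all the steps may accept one unknown pattern or none, and a deterministic algorithm then needs $\mathcal B_k$ tests. Our class contains all the constraint types in the experiments of Karapetyan et al. and, for each fixed arity, the instances of Gutin and Wahlström. The constant $\varepsilon$ is very small, and we make no claim about practical performance.

### 1.1 Structure of the paper

Section 2 gives definitions and related work. Section 3 proves the structural result on patterns. Section 4 describes and analyses the algorithm. Section 5 gives better exponents in two special cases and proves the barrier at $\sqrt k$. Section 6 concludes.

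## 2. Background

### 2.1 Parameterised Algorithms

Logarithms are binary, and $[t]=\{1,\dots,t\}$. The notation $O^*$ hides factors polynomial in the size of the instance, and polynomial space also refers to that size. Hidden constants may depend on quantities declared to be fixed.

### 2.2 The WSP

An instance consists of a set $S$ of $k$ steps, a set $U=[n]$ of users, authorisation lists $A(u)\subseteq S$, and a set $C$ of constraints. A *plan* is a map $\pi:S\to U$. Each constraint restricts the values of $\pi$ on a set of steps, its *scope*. A plan is *authorised* if $\pi^{-1}(u)\subseteq A(u)$ for every $u$. It is *valid* if it also satisfies all the constraints. The task is to find a valid plan or report that none exists. Like Karapetyan et al., we assume that $k\le n$ and that a constraint can be tested in polynomial time.

A *pattern* is a partition of $S$ into non-empty *blocks*. Two distinct steps are *tied* if they lie in the same block. The pattern of a plan ties the steps that have the same user. A constraint is UI if its satisfaction depends only on the pattern. All constraints in this paper are UI.

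A pattern is authorised, or valid, if it is the pattern of such a plan. Thus a pattern is authorised exactly when its blocks can be matched to distinct users, each authorised for the whole of their block. This can be tested, and a plan found, by bipartite matching (Karapetyan et al., 2019).

**Definition 2.1.** A constraint is *$h$-local* if it comes with a polynomial-time test on collections of at most $h$ disjoint sets of steps, such that a pattern satisfies the constraint exactly when every collection of at most $h$ of its blocks passes the test.

The standard constraints are local:

- Equals and not-equals constraints are 1-local. So are bounds on the number of steps of a scope that any one user performs.
- An at-most-$r$ constraint says that no $r+1$ blocks all meet the scope. It is $(r+1)$-local, whatever the size of the scope.
- For $r\ge2$, an at-least-$r$ constraint says that no collection of at most $r-1$ blocks covers the scope. It is $(r-1)$-local.
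- Every UI constraint on at most $h$ steps is $h$-local. The test evaluates the constraint if the given sets cover the scope, and passes otherwise.

**Definition 2.2.** A set $H_c$ of pairs of steps is a *support* of a constraint $c$ if whether a pattern satisfies $c$ depends only on which pairs of $H_c$ it ties.

In the pseudo-Boolean formulation of Karapetyan et al., a variable $M_{ij}$ records whether steps $i$ and $j$ are tied. A support is a set of these variables that determines the constraint. The set of all pairs in the scope is always a support. Smaller supports, when used, are part of the input.

**Definition 2.3.** Let $h,a\ge1$ be integers and let $0<\gamma<1$. An instance has *type $(h,a,\gamma)$* if its constraints are given as $C=C_{\rm loc}\cup C_{\rm sp}$, where

- every constraint in $C_{\rm loc}$ is $h$-local, and
- $|C_{\rm sp}|\le k^a$, and every $c\in C_{\rm sp}$ has a support $H_c$ with $|H_c|\le k^{1-\gamma}$.

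### 2.3 Connection with Constraint Satisfaction and Hypercliques

Single-exponential algorithms are known in narrower settings. Crampton, Gutin and Yeo (2013) solve the WSP with regular constraints in time $O^*(2^k)$. Jonsson and Lagerkvist (2020) obtain single-exponential time for every finite equality constraint language. This corresponds to bounded scopes without authorisations. With authorisations, steps can act as constants, and constraints on $2r$ steps can express arbitrary $r$-ary constraints over a domain of size nearly $k$ (Gutin & Wahlström, 2016).

Gaspers (2026) gives a general form of the recent subexponential algorithms. Consider a product of functions of Boolean variables, in which each function reads at most $W$ variables and these numbers sum to $L$. The sum of the product over all assignments can be computed in polynomial space with

$$2^{O\left(L/\sqrt{\log(2+L/W)}\right)} \tag{1}$$

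operations and function evaluations. If each step is encoded by $\log k$ bits, this bound improves on PBT only when the scope sizes sum to $O(k\sqrt{\log k})$. Even constraints on four steps can have $\Theta(k^4)$ different scopes.

Our algorithm instead reduces the WSP to a problem with a constant number of variables over very large domains, in the manner of Williams (2005). This is a hyperclique problem. Fischer (2026) and Alman et al. (2026) solve such problems polynomially faster than exhaustive search, using tables that would have exponential size here. For graphs, Jabal Ameli, Mohrin and Nederlof (2026) count 6-cliques on $\nu$ vertices in $O(\nu^{5.97})$ time and $O(\log\nu)$ space.

## 3. Patterns

Throughout Sections 3 and 4 the type $(h,a,\gamma)$ is fixed, and

$$g=\lceil 2a/\gamma\rceil .$$

### 3.1 Cores

For a pattern $P$ and $Y\subseteq S$, let $P[Y]$ be the pattern obtained by making every step outside $Y$ a singleton. For $c\in C_{\rm sp}$, let $E_c(P)$ be the set of steps that occur in a pair of $H_c$ tied by $P$. The definition of a support gives the following fact.

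> $(\ast)$ For fixed $P$, whether $P[Y]$ satisfies $c$ depends only on $Y\cap E_c(P)$. In particular, if $E_c(P)\subseteq Y$, then $P[Y]$ satisfies $c$ exactly when $P$ does.

A constraint with a large scope causes two difficulties. It may see many ties. It may also demand a tie somewhere in its support, so that inspecting a few blocks cannot reveal a violation. A core removes both difficulties.

**Definition 3.1.** A set $D\subseteq S$ is a *core* of $P$ if, for every $c\in C_{\rm sp}$,

1. $|E_c(P)\setminus D|\le 2g$, and
2. $P[Y]$ satisfies $c$ for every $Y$ with $D\subseteq Y\subseteq S$.

### 3.2 Listing the Patterns without a Small Core

Describing a tie normally costs about $\log k$ bits. A tie in a known support costs only $(1-\gamma)\log k$ bits. We show that a pattern without a small core has many ties of this cheaper kind.

The proof uses three familiar ideas: branching on merges of variables, as for equality constraints (Jonsson & Lagerkvist, 2020); shortening a description by means of forced choices (Paturi, Pudlák, & Zane, 1999); and the maximal disjoint families of the sunflower lemma (Erdős & Rado, 1960).

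**Proposition 3.2.** *Let $j<k$ be a positive multiple of $g$. In time $O^*(2^k k^{k-\gamma j/2})$ and polynomial space, one can enumerate a list of patterns that includes every pattern which satisfies $C_{\rm sp}$ and has no core of size at most $10g^2j$.*

*Proof.* To *merge along* an untied pair is to unite the two blocks containing its steps. Fix an order on $C_{\rm sp}$. The list consists of the outputs of two procedures, over all their choices. A branch is abandoned if an instruction cannot be carried out.

*Procedure I.* Start with the pattern of singletons and perform $j/g$ rounds. In each round, choose $c\in C_{\rm sp}$ and make $g$ successive merges along pairs of $H_c$. Then output every coarsening of the resulting pattern.

*Procedure II.* Start with any pattern that has more than $j$ blocks. Repeat the following $j$ times: take the first $c\in C_{\rm sp}$ violated by the current pattern, and merge along a pair of $H_c$. Then output every coarsening of the resulting pattern.

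A pattern with $\nu$ blocks has at most $k^\nu$ coarsenings. Since $a\le\gamma g/2$, Procedure I has at most

$$\left(k^a k^{(1-\gamma)g}\right)^{j/g}k^{k-j}\le k^{k-\gamma j/2}$$

branches. A pattern with $\nu$ blocks can be generated by choosing $\nu$ representatives and mapping the other steps to them. Hence Procedure II has at most

$$\sum_{\nu>j}\binom{k}{\nu}k^{k-\nu}\,k^{(1-\gamma)j}\,k^{\nu-j}\le 2^k k^{k-\gamma j}$$

branches. Depth-first enumeration gives the stated time and space.

Now let $P$ satisfy $C_{\rm sp}$, and suppose that neither procedure outputs $P$. We construct a small core. Write $E_c=E_c(P)$.

**Condition 1.** Run Procedure I using only pairs tied by $P$, for as long as a complete round is possible. The current pattern always refines $P$. Fewer than $j/g$ rounds are therefore completed, since otherwise $P$ would be output. Let $D_0$ be the set of steps in the pairs used. Then $|D_0|\le 2j$, and every step outside $D_0$ is still a singleton.

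Suppose that $|E_c\setminus D_0|>2g$ for some $c$. Pick a singleton in $E_c\setminus D_0$, and merge along a pair of $H_c$ that contains it and is tied by $P$. Each merge removes at most two singletons, so this can be done $g$ times. That is another complete round, a contradiction. Thus condition 1 holds for $D_0$ and all its supersets.

**Condition 2.** We construct sets $D_0\subseteq D_1\subseteq\dots\subseteq D_{2g}$. Call $c\in C_{\rm sp}$ *bad for $D_i$* if $P[Y]$ violates $c$ for some $Y\supseteq D_i$. By $(\ast)$, a bad constraint has $E_c\setminus D_i\ne\emptyset$. Let $\mathcal F$ be an inclusion-maximal family of constraints that are bad for $D_i$ and whose sets $E_c\setminus D_i$ are pairwise disjoint.

We claim that $|\mathcal F|<2j$. Suppose otherwise. For each $c\in\mathcal F$, choose $Y_c\supseteq D_i$ such that $P[Y_c]$ violates $c$, and put

$$Y=D_i\cup\bigcup_{c\in\mathcal F}(Y_c\cap E_c).$$

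Disjointness gives $Y\cap E_c=Y_c\cap E_c$ for every $c\in\mathcal F$. By $(\ast)$, the pattern $P[Y]$ violates all of $\mathcal F$.

Start the merges of Procedure II from $P[Y]$. Suppose that fewer than $j$ merges have been made and that the current pattern $R$ refines $P$. At most $2(j-1)$ steps outside $Y$ are non-singletons in $R$. The sets $E_c\setminus Y$ for $c\in\mathcal F$ are disjoint, so one of them consists entirely of singletons of $R$. Fix such a $c$.

A pair of $H_c$ tied by $R$ is tied by $P$. Its steps therefore lie in $E_c$, and since they are not singletons of $R$, they lie in $Y$. So $R$ and $P[Y]$ tie the same pairs of $H_c$, and $R$ violates $c$.

In particular, there is a first constraint $c'$ violated by $R$. Since $P$ satisfies $c'$ and $R$ refines $P$, some pair of $H_{c'}$ is tied by $P$ but not by $R$. Merging along that pair gives another refinement of $P$. All $j$ merges can thus be made, which also shows that $P[Y]$ has more than $j$ blocks. Procedure II then outputs $P$. This contradiction proves the claim.

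Put $D_{i+1}=D_i\cup\bigcup_{c\in\mathcal F}E_c$. By the claim and condition 1, this adds at most $4gj$ steps. A constraint $c$ that is bad for $D_{i+1}$ is also bad for $D_i$, and the maximality of $\mathcal F$ gives

$$|E_c\setminus D_{i+1}|<|E_c\setminus D_i|.$$

A constraint bad for $D_{2g}$ would therefore have $E_c\subseteq D_{2g}$, which is impossible. Hence $D_{2g}$ is a core. Its size is at most $2j+8g^2j\le10g^2j$. ∎

## 4. The New Algorithm

It remains to search the patterns that have a small core. Section 4.1 splits the matching problem into a constant number of independent pieces. Section 4.2 expresses validity by tests that each involve only a few pieces. Section 4.3 shows how to satisfy all these tests faster than by enumeration, and Section 4.4 assembles the algorithm.

### 4.1 Handling Authorisations

Fix an integer $t$. A *frame* consists of

- a partition $U=U_1\cup\dots\cup U_t$,
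- a partition $S=S_1\cup\dots\cup S_t$, and
- sets $B_i\subseteq S_i$ with $|S_i\setminus B_i|\le k/t$.

Any of these sets may be empty. A pattern *fits* the frame if each $S_i$ is a union of blocks, each non-empty $B_i$ is a block, and the blocks within $S_i$ can be matched to distinct authorised users in $U_i$. A pattern that fits a frame is authorised, because the sets $U_i$ are disjoint.

**Proposition 4.1.** *For fixed $t$, one can enumerate, in time $O^*(2^{O(k)})$ and polynomial space, a family of frames such that every authorised pattern fits one of them.*

*Proof.* Match the blocks of an authorised pattern to distinct users. We first hash the users modulo a prime, as in Fredman, Komlós and Szemerédi (1984). The product of the positive differences between the matched users is at most $n^{k^2/2}$. One of the first $\lceil k^2\log n\rceil+1$ primes, say $p$, therefore does not divide it. The matched users have distinct residues modulo $p$.

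Order the blocks by these residues and cut the sequence into consecutive groups. Close a group as soon as it contains more than $k/t$ steps. At most $t-1$ groups are closed, and the remainder has at most $k/t$ steps. Let the sets $S_i$ be the unions of the groups, adding empty sets if necessary. Let $B_i$ be the last block of a closed group, and empty otherwise.

The residues can be divided into $t$ intervals, possibly empty, so that the $i$th interval contains the residues of the users matched within $S_i$. Let $U_i$ consist of all users with residues in that interval. The pattern fits this frame.

We enumerate all frames defined by such primes and intervals. There are at most $(2t)^k$ choices of the sets $S_i$ and $B_i$. There are $(k\log 2n)^{O(t)}\le 2^{O(k)}n$ choices of the prime and the intervals. ∎

### 4.2 Handling Constraints

Fix a frame and put $b=\lfloor k/t\rfloor\lceil\log k\rceil$. A string $x_i\in\{0,1\}^b$ gives a name of $\lceil\log k\rceil$ bits to each step of $S_i\setminus B_i$; spare bits are ignored. It defines a partition $P_i$ of $S_i$, whose blocks are $B_i$, if non-empty, and the classes of steps with equal names. For $x=(x_1,\dots,x_t)$, let $P(x)=P_1\cup\dots\cup P_t$. Every pattern that fits the frame has this form, and

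$$tb\le k\log k+k. \tag{2}$$

Also fix a set $D\subseteq S$ and a partition $Q$ of $D$, each of whose blocks lies within one $S_i$. These are guesses for a core and for the pattern on it. Put

$$r=\max\{h,\,2g+1\}.$$

For $I\subseteq[t]$ with $|I|\le r$, let $S_I=\bigcup_{i\in I}S_i$. Let $P_I$ be the pattern formed by the blocks of $P_i$ for $i\in I$, the blocks of $Q$ outside $S_I$, and singletons for all other steps. Define $\varphi_I(x)=1$ if the following three conditions hold, and $\varphi_I(x)=0$ otherwise.

- **(T1)** For each $i\in I$, the partitions $P_i$ and $Q$ agree on $D\cap S_i$, and the blocks of $P_i$ can be matched to distinct authorised users in $U_i$.
- **(T2)** Every collection of at most $h$ blocks of $\bigcup_{i\in I}P_i$ passes the tests of all constraints in $C_{\rm loc}$.
- **(T3)** For every $c\in C_{\rm sp}$, the pattern $P_I$ satisfies $c$, and $|E_c(P_I)\setminus D|\le2g$.

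The function $\varphi_I$ depends only on the strings $x_i$ with $i\in I$, and it can be evaluated in polynomial time.

**Proposition 4.2.** *If $\varphi_I(x)=1$ for all $I$ with $|I|\le r$, then $P(x)$ is valid. Conversely, all these values are 1 if $P(x)$ is valid, fits the frame, has core $D$, and induces $Q$ on $D$.*

*Proof.* Write $P=P(x)$. Under the hypothesis of either statement, (T1) holds for every $i$. Consequently,

$$P_I=P[D\cup S_I]\qquad\text{for every }I. \tag{3}$$

Suppose that all the values are 1. By (T1), $P$ fits the frame and is authorised. Any $h$ blocks lie in at most $h$ of the sets $S_i$, so $P$ satisfies $C_{\rm loc}$ by (T2).

Let $c\in C_{\rm sp}$. Tied steps lie in the same set $S_i$, so $E_c(P)\cap S_I\subseteq E_c(P_I)$. If $E_c(P)\setminus D$ contained $2g+1$ steps, then some $S_I$ with $|I|\le2g+1$ would contain them, contrary to (T3). Hence $E_c(P)\subseteq D\cup S_I$ for some $I$ with $|I|\le2g$. The pattern $P_I$ satisfies $c$ by (T3), and so does $P$, by (3) and $(\ast)$.

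For the converse, (T2) follows from validity. Condition (T3) follows from (3), the definition of a core, and the inclusion $E_c(P_I)\subseteq E_c(P)$. ∎

### 4.3 Summing a Product in Polynomial Space

We need to decide whether $\sum_x\prod_I\varphi_I(x)$ is positive. With exponential space, the algorithms of Fischer (2026) or Alman et al. (2026) would suffice. For $r=2$, so would the small-space algorithm of Jabal Ameli et al. (2026). Since we need polynomial space for every fixed $r$, we prove the required subroutine here.

The proof follows the strategy of those papers: write the answer as a signed sum, and choose an evaluation order separately for each term. In particular, Alman et al. exchange coordinates so that two factors omit the same variables and can be combined. Multiplying sums and then subtracting the unwanted terms goes back to Pan (1978).

We first construct hash functions by the standard method of conditional expectations.

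**Proposition 4.3.** *Fix positive integers $p,q$, and let $\mu=(2q)^{-p}$. Given $L$ and $\zeta$ with $2^\zeta\ge2q$, one can construct functions $\psi_1,\dots,\psi_L:\{0,1\}^\zeta\to\mathbb Z_q$ with the following property. Whenever values are prescribed at up to $p$ distinct arguments, at least $\mu L/2-p\zeta-O(1)$ of the functions take all these values. The construction takes $2^{2p\zeta}(L+\zeta)^{O(1)}$ time and polynomial space, and each function can be evaluated in polynomial time.*

*Proof.* Identify $\{0,1\}^\zeta$ with the field of order $2^\zeta$, which can be constructed by exhaustive search. The candidate functions evaluate a polynomial of degree less than $p$, read the result as an integer, and reduce it modulo $q$. A random candidate meets any given prescription with probability at least $\mu$.

There are $R=O(2^{p\zeta})$ prescriptions. Give each one weight $2^{-e}$, where $e$ is the number of functions chosen so far that meet it. Adding a random candidate multiplies the total weight by at most $1-\mu/2$ in expectation. At each stage, we try all $2^{p\zeta}$ candidates and choose the best. Weights are recomputed when needed rather than stored.

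After $L$ stages the total weight is at most $R\,2^{-\mu L/2}$. Every prescription has therefore been met at least $\mu L/2-\log R$ times. ∎

A function *ignores* a variable if its value does not depend on that variable.

**Proposition 4.4.** *Fix positive integers $m$ and $\ell\le m(m+3)/2$. There is $\eta>0$ with the following property. Let $f_1,\dots,f_\ell:\{0,1\}^N\to\{0,1\}$ be functions, each given with a set of variables that it ignores. Suppose that any $m$ or fewer of these sets have at least $b$ variables in common. Then*

$$\sum_{x\in\{0,1\}^N}\ \prod_{u=1}^{\ell}f_u(x)$$

*can be computed deterministically with $2^{N-\eta b}N^{O(1)}$ operations and function evaluations, in space polynomial in $N$.*

*Proof.* We use induction on $\ell$, for all $m$ simultaneously. Enumeration suffices if $b$ is bounded by a constant, so assume that $b$ is large.

Suppose first that $\ell\le2m$. Divide the functions into two groups of size at most $m$. Choose disjoint sets $X_1,X_2$ of $\lfloor b/2\rfloor$ variables, ignored by the first and second group respectively. Once all other variables are fixed, the sum is the product of a sum over $X_2$ and a sum over $X_1$. This takes $O(2^{N-b/2})$ evaluations in total.

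Now let $\ell>2m$, which implies $m\ge2$. Let $\eta'\le1$ be a positive constant that works for $(\ell-1,m)$ and for $(\ell-m-1,m-1)$. The induction hypothesis applies to the second pair because

$$\frac{m(m+3)}2-m-1=\frac{(m-1)(m+2)}2.$$

Put

$$q=\binom{\ell-1}{m-1},\quad \mu=(2q)^{-2m},\quad L=\left\lfloor\frac{b}{\ell(q+1)}\right\rfloor,\quad b'=\left\lfloor\frac{\mu L}{4}\right\rfloor,\quad \zeta=\left\lfloor\frac{\eta'\mu L}{8\ell^2}\right\rfloor .$$

Apply Proposition 4.3 with $p=2m$. For large $b$, every prescription is met by at least $b'$ of the functions $\psi_i$, and

$$\ell^2\zeta\le\eta'b',\qquad 4m\zeta\le N-\zeta. \tag{4}$$

**A change of variables.** For each $v\in[\ell]$, list the $(m-1)$-subsets of $[\ell]\setminus\{v\}$ as $F_{v,e}$, where $e\in\mathbb Z_q$. Select the following variables, all distinct:

- for each $v$, a tuple $z_v$ of $\zeta$ variables ignored by $f_v$;
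- for each $v$ and $e$, variables $x_v[1,e],\dots,x_v[L,e]$ ignored by $f_v$ and by every $f_u$ with $u\in F_{v,e}$.

A greedy selection succeeds, because at most $\ell(q+1)L\le b$ variables are needed altogether. Substitute

$$x_v[i,e]=y_v[i,\ e-\psi_i(z_v)].$$

For each fixed $z=(z_1,\dots,z_\ell)$, this only permutes variables, so it preserves the sum. Let $y$ consist of the new variables and all unselected variables. There are $N-\ell\zeta$ of them.

Write $f'_u(y,z)$ for $f_u$ after the substitution. The function $f_u$ ignores $z_u$ and all the variables $x_u[i,e]$, so $f'_u$ does not depend on $z_u$. Moreover, for fixed $z$,

$$f'_u(\cdot,z)\text{ ignores }y_v[i,0]\quad\text{if }u=v\text{ or }u\in F_{v,\psi_i(z_v)}. \tag{5}$$

**A signed sum.** Give each index $u$ its own copy $z^u=(z^u_v)_{v\ne u}$ of the tuples on which $f'_u$ may depend. Then

$$\sum_y\prod_u\Big(\sum_{z^u}f'_u(y,z^u)\Big)=\sum_{z^1,\dots,z^\ell}\Big(\sum_y\prod_u f'_u(y,z^u)\Big). \tag{6}$$

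The left side takes $\ell\,2^{N-\ell\zeta}2^{(\ell-1)\zeta}=\ell\,2^{N-\zeta}$ evaluations.

Call $(z^1,\dots,z^\ell)$ *consistent* if, for every $v$, all the copies $z^u_v$ are equal. The consistent terms on the right of (6) add up to the required sum. It remains to compute the inconsistent terms and subtract them.

**An inconsistent term.** Fix such a term, and regard each $f'_u$ as a function of $y$ alone, with the ignored variables given by (5). For each $v$, divide $[\ell]\setminus\{v\}$ into *$v$-classes* according to the value of $z^u_v$. We use the following observation.

> $(\dagger)$ Suppose that $G\subseteq[\ell]\setminus\{v\}$ has at most $2m$ elements, and at most $m-1$ in each $v$-class. Then the functions $f'_u$ with $u\in G\cup\{v\}$ ignore at least $b'$ common variables.

To prove it, consider each $v$-class $K$ that meets $G$. Choose $e_K$ with $G\cap K\subseteq F_{v,e_K}$, and prescribe the value $e_K$ at the copy of $z_v$ held by $K$. Different classes hold different copies, so this is a prescription at no more than $2m$ distinct arguments. At least $b'$ functions $\psi_i$ meet it. By (5), each of them gives a commonly ignored variable $y_v[i,0]$.

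In particular, any $m$ of the functions ignore $b'$ common variables: take $v$ to be one of their indices. Since the term is inconsistent, we can now fix a $v$ with at least two $v$-classes.

*Case 1: some $v$-class has at most $m-1$ elements.* Choose $u$ in that class, and replace $f'_u$ and $f'_v$ by their product. This leaves $\ell-1$ functions, and we check that any $m$ of them ignore $b'$ common variables. Only selections containing the product need attention. For these, let $G$ consist of $u$ and the at most $m-1$ other selected indices. The class of $u$ has at most $m-1$ elements altogether, and every other class meets $G$ in at most $m-1$ elements. Thus $(\dagger)$ applies, and we use the induction hypothesis for $(\ell-1,m)$.

*Case 2: every $v$-class has at least $m$ elements.* Pair $m$ indices from one class with $m$ indices from another, and multiply the two functions in each pair. Also multiply $f'_v$ into one of the resulting functions. This leaves $\ell-m-1$ functions. Apart from $v$, each involves at most two indices, and at most one from each class. By $(\dagger)$, any $m-1$ of them ignore $b'$ common variables. We use the induction hypothesis for $(\ell-m-1,m-1)$.

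**Time and space.** There are at most $2^{\ell(\ell-1)\zeta}$ inconsistent terms, each costing at most $2^{N-\eta'b'}N^{O(1)}$. By (4), both their total cost and the construction of the functions $\psi_i$ take at most $2^{N-\zeta}N^{O(1)}$ operations. Since $\zeta=\Omega(b)$, this is the required bound.

Terms are processed one at a time, all integers have $O(N)$ bits, and the recursion has depth at most $\ell$. The space is therefore polynomial. ∎

**Proposition 4.5.** *For every fixed $r$ there are $t$ and $0<\delta<1$ with the following property. For each $I\subseteq[t]$ with $|I|\le r$, let $\varphi_I$ be a 0/1-valued function of the strings $x_i\in\{0,1\}^b$, $i\in I$. One can find an $x$ at which all these functions equal 1, or report that none exists, with $2^{(1-\delta)tb}b^{O(1)}$ operations and evaluations, in space polynomial in $b$.*

*Proof.* Put $m=2r$ and $\ell=rm+1$, so that $\ell\le m(m+3)/2$. Let $t=\binom{\ell}{m}$, and index the strings by the $m$-subsets $F$ of $[\ell]$.

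Any $r$ such subsets leave some $u\in[\ell]$ uncovered. Assign each $\varphi_I$ to an index that the members of $I$ leave uncovered, and let $f_u$ be the product of the functions assigned to $u$. Then $f_u$ ignores $x_F$ whenever $u\in F$. So any $m$ of the functions $f_u$ ignore $b$ common variables, and Proposition 4.4 counts the solutions within the stated bounds.

To find a solution, prescribe its bits one at a time. Include the prescriptions in the functions $\varphi_{\{F\}}$ and count again after each choice. ∎

### 4.4 Worst-Case Analysis

**Theorem 4.6.** *For all fixed integers $h,a\ge1$ and every fixed $0<\gamma<1$, there is $\varepsilon>0$ such that WSP instances of type $(h,a,\gamma)$, with arbitrary authorisations, can be solved deterministically in time $O^*(2^{(1-\varepsilon)k\log k})$ and polynomial space.*

*Proof.* Take $t$ and $\delta$ from Proposition 4.5 for $r=\max\{h,2g+1\}$. Let $j$ be the largest multiple of $g$ not exceeding $\delta k/(20g^2)$. If $j=0$ or $k<2t$, then $k$ is bounded and we enumerate all patterns. Otherwise the algorithm has two phases.

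1. Enumerate the list of Proposition 3.2, and test each pattern for validity.
2. Enumerate the frames of Proposition 4.1. For each frame, enumerate all sets $D$ with $|D|\le\delta k/2$ and all partitions $Q$ of $D$ whose blocks each lie within one $S_i$. Apply Proposition 4.5 to the tests $\varphi_I$ of Section 4.2.

If either phase finds a valid pattern, matching turns it into a plan. Otherwise the algorithm reports that there is none.

By Proposition 4.2, every solution $x$ found in the second phase gives a valid pattern. Conversely, let $P$ be valid and absent from the list of the first phase. Then $P$ has a core $D$ of size at most $10g^2j\le\delta k/2$. It also fits one of the enumerated frames. For that frame, that core, and the partition induced by $P$ on $D$, Proposition 4.2 shows that the second phase succeeds.

The first phase takes time $O^*(2^kk^{k-\gamma j/2})$. In the second, there are at most $2^kk^{\delta k/2}$ choices of $(D,Q)$ per frame. By (2), this phase takes time

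$$O^*\!\left(2^{O(k)}\,k^{\delta k/2}\,k^{(1-\delta)k}\right)=O^*\!\left(2^{(1-\delta/2)k\log k+O(k)}\right).$$

Any positive $\varepsilon<\gamma\delta/(40g^2)$ therefore suffices. All enumerations and subroutines use polynomial space. ∎

## 5. Analysis of Special Cases and Limits

### 5.1 Better Exponents for Two Classes

Frames also allow existing algorithms to be applied to the WSP. The first class below includes not-equals constraints and at-most-3 and at-least-3 constraints on five steps, which are the types used in the experiments of Karapetyan et al. Let $\omega$ denote the exponent of matrix multiplication.

**Proposition 5.1.** *Suppose that every constraint is 2-local or has a scope of at most five steps. Then the WSP can be solved in time $O^*(2^{0.995k\log k+O(k)})$ and polynomial space. Without the space restriction, it can be solved in time $O^*(2^{(\omega/3+o(1))k\log k})$.*

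*Proof.* Fix a frame and take $D=\emptyset$. Conditions (T1) and (T2) for sets $I$ of size two check the authorisations and the 2-local constraints.

For a scope of at most five steps, at most two of the sets $S_i$ contain more than one of those steps. The pattern on the scope is thus determined by two of the strings $x_i$. Add the constraint to the test for that pair.

Form the $t$-partite graph with vertices $(i,x_i)$, joining two vertices from different parts when they pass their test. Its $t$-cliques describe the valid patterns that fit the frame. It has $t2^b=2^{(k\log k)/t+O(k)}$ vertices, and adjacency can be computed on demand in polynomial time.

For the first bound, take $t=6$ and use the algorithm of Jabal Ameli et al. quoted in Section 2.3. For the second, take $t=3$ and find a triangle by matrix multiplication. In both cases, repeat over the frames of Proposition 4.1. ∎

With the bound $\omega\le9/4$ of OpenAI (2026b), the second exponent is at most $(3/4+o(1))k\log k$.

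The next class allows much larger scopes, provided that an average step occurs in few of them.

**Proposition 5.2.** *For all fixed $\Delta,\varepsilon>0$ there is $\beta>0$ with the following property. Suppose that, apart from any number of 1-local constraints, all scopes have size at most $\beta k$ and their sizes sum to at most $\Delta k$. Then the WSP can be solved in time $O^*(2^{\varepsilon k\log k})$ and polynomial space.*

*Proof.* Let $t=\lceil1/\beta\rceil$, and assume that $k\ge2t$. For each frame, use one function of each $x_i$ to check the matching within $S_i$ and the 1-local constraints. Use one further function for each other constraint, reading only the names of the steps in its scope.

Put $N=k\lceil\log k\rceil$. Each function reads at most $\beta N$ bits, and the total number read lies between $N/2$ and $(\Delta+1)N$. By (1), the solutions can be counted with

$$2^{O\left((\Delta+1)N/\sqrt{\log(2+1/(2\beta))}\right)}$$

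operations and evaluations, where the hidden constant is absolute. A solution is found by fixing bits. Enumerating the frames costs a factor $O^*(2^{O(k)})$, so a sufficiently small $\beta$ gives the result. ∎

### 5.2 The Barrier at Scope Size $\sqrt k$

A scope of size $\sqrt k$ gives a support of size less than $k$, which is the excluded case $\gamma=0$ of Theorem 4.6. We show that this case captures CNF satisfiability with no loss in the exponent.

Like Gutin and Wahlström (2016), we use steps with a single authorised user as constants. In their reduction, a word of about $\log k$ bits is the choice among nearly $k$ constants made by one step. Here a word is the position of a tie between two sets of nearly $\sqrt k$ steps, so it can be read from a much smaller scope.

**Theorem 5.3.** *Fix an integer $a\ge2$ and a real $\alpha>0$. Suppose that the WSP with at most $k^a$ UI constraints, each of scope size at most $\sqrt k$, can be solved in time $O^*(2^{\alpha k\log k})$. Then satisfiability of CNF formulas with $N$ variables and at most $N^{a-1}$ clauses can be decided in time $2^{(\alpha+o(1))N}$.*

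*Proof.* We may assume that $N$ is large and that no clause repeats a variable. First apply the width reduction of Schuler (2005) with $w=\lceil\log^2N\rceil$. While some clause has more than $w$ literals, branch in two ways: replace it by its first $w$ literals, or set those literals to false.

A path has at most $N^{a-1}$ branches of the first kind and at most $N/w$ of the second. We obtain at most $(N^{a-1}+N+1)^{N/w}=2^{o(N)}$ formulas, each with at most $N^{a-1}$ clauses of width at most $w$. The original formula is satisfiable exactly when one of these is. Discard those with an empty clause, and consider one of the others.

Let $L$ be the largest power of two not exceeding $\sqrt N/\log^3N$, and put $\rho=\lceil N/(2L\log L)\rceil$. Distribute the variables among *cells* $(p,q)\in[\rho]\times[L]$, with $2\log L$ variables per cell, adding unused variables if necessary. An assignment to a cell is then an element of $[L]^2$.

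The steps are of two kinds:

- $\rho$ disjoint ordered sets $R_1,\dots,R_\rho$, each of size $L$;
- steps $s_{q,e}$ for $(q,e)\in[L]^2$.

User $(q,e)$ is authorised for $s_{q,e}$ and for all steps of the sets $R_p$. Add users without authorisations to make $n\ge k$. We have

$$k=\rho L+L^2=(1+o(1))\frac{N}{\log N},\qquad k\log k=(1+o(1))N.$$

Enumerate all labellings $\lambda:\bigcup_pR_p\to[L]$ that are non-decreasing on each $R_p$. There are at most $4^{\rho L}=2^{o(N)}$ of them. For each labelling we build one WSP instance.

Call cell $(p,q)$ *readable* in a pattern if exactly one pair $\{s,s_{q,e}\}$ with $s\in R_p$ and $e\in[L]$ is tied. Its *value* is then $(\lambda(s),e)$. For each clause, add the constraint that all cells containing its variables are readable and that their values satisfy it.

This constraint is UI and can be tested in polynomial time. Its scope has size at most $2Lw=O(\sqrt N/\log N)$, which is at most $\sqrt k$ for large $N$. There are at most $N^{a-1}\le k^a$ constraints.

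A valid plan gives a satisfying assignment: read the readable cells and assign the others arbitrarily.

Conversely, take a satisfying assignment, and let $(d_{p,q},e_{p,q})$ be its value on cell $(p,q)$. Choose the labelling whose restriction to each $R_p$ lists $d_{p,1},\dots,d_{p,L}$ in sorted order. We can then write $R_p=\{s'_{p,1},\dots,s'_{p,L}\}$ with $\lambda(s'_{p,q})=d_{p,q}$. Assign $s'_{p,q}$ to user $(q,e_{p,q})$, and assign $s_{q,e}$ to user $(q,e)$. This plan is authorised, and every cell is readable with the intended value. The plan is therefore valid.

Altogether we solve $2^{o(N)}$ instances, each in time $2^{(\alpha+o(1))N}$. ∎

We know of no $2^{(1-\varepsilon)N}$-time algorithm for CNF formulas with $N^2$ clauses. Theorem 5.3 is a reduction from that problem, not an unconditional lower bound.

## 6. Conclusion

For each fixed type $(h,a,\gamma)$, the WSP can be solved with a smaller constant in the exponent than PBT, while retaining determinism, polynomial space and arbitrary authorisations. For polynomially many otherwise unrestricted UI constraints, this holds up to scope size $k^{1/2-\gamma}$. At scope size $\sqrt k$, the problem encodes general CNF formulas of polynomial size.

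### 6.1 Future Directions

Our saving depends on the type. It remains open whether one constant $\varepsilon>0$ works for all bounded scopes, and whether constraints on four steps admit time $2^{o(k\log k)}$. It would also be useful to know whether cores, which require no algebraic computation, can improve the branching heuristics of practical solvers.
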